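# Cluster-Adaptive LBORD: A Corrected FDR Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Contents

1. Abstract
2. Introduction
3. Preliminaries: LBORD
4. Formalization of Clustering
5. Cluster-Adaptive LBORD
6. Counterexamples
7. Comparison of the Two Proofs
8. Discussion
9. Conclusion
10. Acknowledgement

References

## 1. Abstract

Chen and Wang state that Cluster-Adaptive LBORD controls the false discovery rate (FDR) at every rejection, under a condition on its parameters. We show that this statement is false as it stands, and we prove a corrected version by one counting argument. Assume their condition, and assume that null p-values are valid given the past decisions. If hypotheses are null independently with a common probability, their conclusion holds for every cluster threshold $r\ge2$. For arbitrary signal patterns, it holds whenever the first LBORD level satisfies $\beta_1\ge\alpha/(r+1)$. It also holds whenever $r$ is not the smallest value that their condition allows. Counterexamples show that $r\ge 2$ cannot be dropped from the first result, and that the constant $1/(r+1)$ cannot be lowered in the second.

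## 2. Introduction

When signals arrive in groups, several rejections in a row suggest that the next hypothesis is also a signal. Cluster-Adaptive LBORD [1] exploits this by raising the test level to $m\alpha$ after $r$ consecutive rejections. Theorem 5.4 of [1] asserts that the FDR at the $t$-th rejection remains at most $\alpha$. Its proof imposes the following condition, numbered (5.19) there:

$$\frac{m\alpha}{(1-m\alpha)^2}\le r(\alpha-\beta_1).\tag{2.1}$$

**That theorem cannot be proved at full strength, because it is false.** Section 6 gives independent p-values and parameters satisfying (2.1) for which the FDR exceeds $\alpha=0.05$. This paper therefore has two aims:

1. A short proof of a corrected theorem.
2. Examples showing that the correction is needed.

The correction is small. For given $\alpha$, $\beta$ and $m$, it excludes at most one of the values of $r$ permitted by (2.1). The proof uses no result from [1] or from the rest of the online testing literature.

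## 3. Preliminaries: LBORD

Fix $0<\alpha<1$ and a sequence $\beta_1\ge\beta_2\ge\dots\ge0$ with sum $\alpha$. Hypothesis $H_i$ is rejected when $p_i\le\alpha_i$. The LBORD (or LORD) rule of Javanmard and Montanari [2] takes $\alpha_i=\beta_{i-\tau_i}$. Here $\tau_i$ is the last rejected index before $i$, or $0$ if there is none.

Fix $t\ge1$. Let $T\le\infty$ be the index of the $t$-th rejection, and let $V$ count the false rejections at indices $i\le T$. The error rate in [1], taken from [2, Theorem 2.4], is

$$FDR(t)=E\Big[\frac Vt\,\mathbf 1\{T<\infty\}\Big]\le\frac{E[V]}t.$$

Let $\mathcal F_i$ be generated by the first $i$ decisions, and put $\pi_i=P(H_i\text{ is null}\mid\mathcal F_{i-1})$. We assume throughout that null p-values are valid given the past:

$$P(H_i\text{ is null and rejected}\mid\mathcal F_{i-1})\le\alpha_i\pi_i.\tag{3.1}$$

This covers the two standard settings, in both of which null p-values are uniform.

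- **Fixed pattern.** The set of nulls is arbitrary and nonrandom, and the p-values are independent. Then $\pi_i\in\{0,1\}$.
- **I.i.d. model.** The pairs (status of $H_i$, $p_i$) are i.i.d., and each hypothesis is null with probability $\pi_0$. Then $\pi_i=\pi_0$.

The distributions of the signal p-values are unrestricted.

## 4. Formalization of Clustering

**Definition 4.1 (Types and gaps).** Let $c_i$ be the number of consecutive rejections ending at index $i$, with $c_0=0$. The *type* of test $i$ is $c_{i-1}$. A *gap* is a maximal block of consecutive tests of type $0$. Thus a gap ends at its first rejection, if it has one.

**Example 4.2.** Write + for a rejection and - for an acceptance.

```
decision   - - + + + - - + -
type       0 0 0 1 2 3 0 0 1
```

The gaps are tests 1–3 and tests 7–8.

**Definition 4.3 (Expected counts).** For $c\ge1$, let $n_c$ be the expected number of tests $i\le T$ of type $c$. Write $n_c=z_c+s_c$, where $z_c$ counts nulls and $s_c$ counts signals.

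A test of type $c+1$ directly follows a rejected test of type $c$. A test $i\le T$ of positive type directly follows one of the first $t-1$ rejections. Hence

$$n_1\ge n_2\ge\cdots,\qquad \sum_{c\ge1}n_c\le t-1.\tag{4.4}$$

## 5. Cluster-Adaptive LBORD

### 5.1. Definition

**Definition 5.1 (Chen and Wang [1]).** Choose an integer $r\ge1$ and a level $\gamma=m\alpha\in(0,1)$. Cluster-Adaptive LBORD uses

$$\alpha_i=\begin{cases}\beta_{i-\tau_i}&\text{if }c_{i-1}<r,\\ \gamma&\text{if }c_{i-1}\ge r.\end{cases}$$

We abbreviate

$$b=\beta_1,\qquad A=\alpha-\beta_1,\qquad g=\frac{\gamma}{1-\gamma},\qquad x_+=\max(x,0).$$

A test of type $c\ge1$ has level $\ell_c=b$ if $c<r$, and level $\ell_c=\gamma$ if $c\ge r$. The first gap uses the levels $\beta_1,\beta_2,\dots$, and each later gap uses $\beta_2,\beta_3,\dots$. From (2.1) the theorem needs only the consequence $g\le rA$.

### 5.2. FDR control

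**Theorem 5.2.** *Assume (2.1) and (3.1), and let $t\ge1$.*

*(a) For any signal pattern,*
$$FDR(t)\le\max\Big\{\alpha,\ \frac{A+g}{r}\Big\}.$$

*(b) If $r\ge2$ and every $\pi_i$ equals a constant $\pi_0$, as in the i.i.d. model, then $FDR(t)\le\alpha$.*

*Proof.* Put $\pi=1$ for (a) and $\pi=\pi_0$ for (b), so that $\pi_i\le\pi$ for all $i$. Sums over $c<r$ start at $c=1$.

**Step 1: Tests of positive type.** The event that $i\le T$ and test $i$ has type $c$ lies in $\mathcal F_{i-1}$. Sum (3.1) over these events. In expectation, at most $\ell_cz_c$ nulls of type $c$ are rejected, so at least $(1-\ell_c)z_c$ are accepted. An accepted test is not followed by a test of type $c+1$, so

$$(1-\ell_c)z_c\le n_c-n_{c+1}.\tag{5.3}$$

Telescoping gives $\sum_{c\ge r}\gamma z_c\le gn_r$. Tests of positive type therefore contribute at most $b\sum_{c<r}z_c+gn_r$ to $E[V]$.

**Step 2: Gaps.** The first gap contributes at most $\sum_j\beta_j=\alpha$.

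Condition on the past at the start of a later gap. Given that the gap reaches its test at level $\beta_j$, that test is a false rejection with some probability $q_j\le\pi\beta_j$. So the gap ends in a false rejection with probability at most

$$\sum_{j\ge2}q_j\prod_{2\le k<j}(1-q_k)=1-\prod_{j\ge2}(1-q_j)\le1-\prod_{j\ge2}(1-\pi\beta_j)\le a,$$

where $a=\pi A-\pi^2b(A-b)_+$.

For $A\le b$, the last inequality is just $\prod(1-x_j)\ge1-\sum x_j$. For $A>b$, first move mass from finitely many of $\beta_3,\beta_4,\dots$ onto $\beta_2$ until it equals $b$. Each move spreads two factors apart while preserving their sum, so it cannot increase the product. The product is thus at least $(1-\pi b)(1-\pi(A-b))=1-a$.

Each later gap follows its own run of rejections, and hence its own test of type $1$. The later gaps therefore contribute at most $an_1$ to $E[V]$.

**Step 3: Adding up.** We have shown that

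$$E[V]\le\alpha+an_1+b\sum_{c<r}z_c+gn_r.$$

By (4.4), $\alpha t\ge\alpha+(A+b)(n_1+\dots+n_r)$. Subtract, and use $n_2+\dots+n_r\ge(r-1)n_r$. With $D=g-b-(r-1)A$, this gives

$$E[V]-\alpha t\le Dn_r-(A-a)n_1-b\sum_{c<r}s_c.\tag{5.4}$$

Since $a\le A$, both claims follow if $D\le0$. Otherwise $0<D\le A-b$, because $g\le rA$. Also, (5.3) gives

$$s_c\ge n_{c+1}-bz_c\ge n_r-bn_1\qquad(1\le c<r).\tag{5.5}$$

For (a), put $\sigma=(n_r-bn_1)_+$. Here $A-a=b(A-b)\ge bD$, and $s_c\ge\sigma$ for $1\le c<r$. So (5.4) yields

$$E[V]-\alpha t\le D\sigma-(r-1)b\sigma=(A+g-r\alpha)\sigma.$$

By (4.4), $0\le\sigma\le n_r\le t/r$. This proves (a).

For (b), put $\varepsilon=1-\pi_0$. Then $s_1=\varepsilon n_1$. Since $r\ge2$, (5.5) applies with $c=1$ and gives $n_r\le(\varepsilon+b)n_1$. So (5.4) yields

$$\begin{aligned}E[V]-\alpha t&\le\big[(A-b)(\varepsilon+b)-\varepsilon A-\pi_0^2b(A-b)-b\varepsilon\big]n_1\\&=-b\varepsilon\big[2-(1+\pi_0)(A-b)\big]n_1\le0.\qquad\square\end{aligned}$$

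**Corollary 5.6.** *Assume (2.1) and (3.1). For any signal pattern, $FDR(t)\le\alpha$ for all $t$ provided that*

$$\alpha-\beta_1+\frac{m\alpha}{1-m\alpha}\le r\alpha.\tag{5.7}$$

*Given (2.1), each of the following implies (5.7):*

1. *$\beta_1\ge\alpha/(r+1)$;*
2. *$r$ is not the smallest positive integer satisfying (2.1);*
3. *$m\alpha\ge1/r$.*

*Proof.* Condition (5.7) says $A+g\le r\alpha$, so Theorem 5.2(a) applies. In case 1, $A+g\le(r+1)A\le r\alpha$. In case 2, (2.1) holds with $r-1$ in place of $r$, so $g\le(r-1)A$. In case 3, $g\le rA(1-\gamma)\le(r-1)A$. In both of these cases, $A+g\le rA\le r\alpha$. $\square$

## 6. Counterexamples

We use two data patterns. In both, null p-values are independent and uniform, and signal p-values equal $0$. There are almost surely infinitely many signals, so $T<\infty$.

- **Pattern 1: One isolated cluster.** There are $L$ nulls, then $r$ signals, then $L$ nulls, and only signals afterwards.
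- **Pattern 2: Rare random signals.** This is the i.i.d. model with $\pi_0<1$ close to $1$.

The numerical examples use $\alpha=0.05$ and $\beta_j=0.005\cdot0.9^{\,j-1}$, so that $A=0.045$.

### FDR under Pattern 1

If some null is rejected, the first such null is among the first $r+1$ rejections. The probability that no null is rejected is

$$\prod_{j=1}^L(1-\beta_j)\cdot(1-\gamma)\prod_{j=2}^L(1-\beta_j).$$

Since $1-x\le e^{-x}$,

$$FDR(r+1)\ge\frac{1-\exp\big(-b-\gamma-2\sum_{j=2}^L\beta_j\big)}{r+1}\ \xrightarrow[L\to\infty]{}\ \frac{1-e^{-(\alpha+A+\gamma)}}{r+1}.\tag{6.1}$$

**Example 6.2.** Take $r=2$, $m=1.5$ and $L=100$. Condition (2.1) holds, because $0.075/0.925^2<0.088<0.09$. But $b+\gamma+2\sum_{j=2}^{100}\beta_j>0.1699$, so

$$FDR(3)>\frac{1-e^{-0.1699}}3>0.0518>\alpha.$$

The same failure occurs for every $r$.

**Proposition 6.3.** *Fix $r\ge1$ and a positive decreasing sequence $(w_j)$ with sum $1$. Let $\beta_j=\alpha w_j$.*

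*(a) Fix $m$ with $1-w_1+m>r$. For all sufficiently small $\alpha$, Pattern 1 with $L$ large has $FDR(r+1)>\alpha$.*

*(b) If $w_1<1/(r+1)$, such an $m$ can be chosen so that (2.1) also holds for all sufficiently small $\alpha$.*

*Proof.* The limit in (6.1) is $\alpha(2-w_1+m)/(r+1)+O(\alpha^2)$, which proves (a). If $w_1<1/(r+1)$, we can choose $m$ with $r-1+w_1<m<r(1-w_1)$. Condition (2.1) reads $m/(1-m\alpha)^2\le r(1-w_1)$, and this holds for small $\alpha$. $\square$

Thus the constant $1/(r+1)$ in Corollary 5.6 is the best possible one that does not depend on $\alpha$. Moreover, (5.7) divided by $\alpha$ tends to $1-w_1+m\le r$ as $\alpha\to0$. So (5.7) is necessary, to first order in $\alpha$, for control over all patterns.

**Remark 6.4.** Remark 4.1 of [1] reserves the word "cluster" for lengths greater than $r$. To meet this convention, insert one more signal, with p-value $1$, just before the $r$ signals of Pattern 1. The bound (6.1) is unchanged.

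### FDR under Pattern 2

**Example 6.5.** Take $r=1$ and $m=0.8$. Condition (2.1) holds, because $0.04/0.96^2<0.044<0.045$. The first rejection is false with probability

$$\sum_{j\ge1}\pi_0^{\,j}\beta_j\prod_{k<j}(1-\beta_k).$$

As $\pi_0\uparrow1$, this increases to $1-\prod_j(1-\beta_j)\ge1-e^{-\alpha}$. The same formula, with $\gamma$ in place of $\beta_1$, applies to the second rejection. Hence

$$\lim_{\pi_0\uparrow1}FDR(2)\ge\frac{(1-e^{-0.05})+(1-e^{-0.085})}2>0.065>\alpha.$$

So Theorem 5.2(b) does not extend to $r=1$.

## 7. Comparison of the Two Proofs

The argument in [1] is the only earlier one that we know for this procedure. It splits each rejection cluster into a head, a body and a tail. It then treats four combinations of true and observed clusters, evaluates an infinite series and a binomial sum, and combines the separate FDR bounds.

The combination uses one rejection twice. Cases 1 and 2 of [1] count each cluster as a single LBORD rejection, whose allowance $\alpha$ pays for the following gap. Cases 3 and 4 spend the allowance of all $r$ rejections in the head on errors inside the cluster. In fact the total allowance $r\alpha$ has to cover both the gap, which costs up to $A$, and the raised level, which costs up to $g$. That requirement is (5.7).

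The proof in Section 5 classifies a test only by the number of rejections directly before it. It needs no notion of a true or fake cluster, and no parameter for the power of a test. The inequality (5.3) replaces both sums, and both parts of the theorem follow from (5.4). Cases 2 and 3 of Corollary 5.6 are simpler still. There $D\le0$, so the union bound $a=A$ suffices in Step 2 and the proof ends at (5.4).

## 8. Discussion

Even where the original statement fails, the excess is limited. Under (2.1) and (3.1), Theorem 5.2(a) gives

$$FDR(t)\le\max\{\alpha,\ (1+1/r)(\alpha-\beta_1)\}.$$

A user who selected parameters by (2.1) can check (5.7), and increase $r$ by one if it fails.

We have shown (5.7) to be necessary only to first order in $\alpha$. At a fixed $\alpha$, some parameters that violate it may still control the FDR. Streams with clusters planted in an i.i.d. background are covered by part (a) of the theorem, but not by part (b). Like the theorem in [1], our results concern the FDR at the $t$-th rejection, and we make no claim about the FDR after a fixed number of tests.

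## 9. Conclusion

Condition (2.1) alone does not make Cluster-Adaptive LBORD control the FDR at every rejection. It does so in the i.i.d. model when $r\ge2$. For arbitrary patterns with conditionally valid null p-values, it does so once (5.7) is added. One count of tests by type proves both statements.

## 10. Acknowledgement

The procedure, and the idea of charging a cluster's errors to its first $r$ rejections, are due to Chen and Wang [1]. Charging $\gamma/(1-\gamma)$ to each acceptance, as Step 1 does, is the alpha-investing device of Foster and Stine [3]. Aharoni and Rosset [4] developed the general trade-off between a test's level, cost and reward. Stopping at the $t$-th rejection to fix the denominator appears in [3] and [2], and the budget of $\alpha$ between successive rejections is the basis of LORD [2]. The mass-moving argument in Step 2 is the standard proof that a product is Schur-concave.
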